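# Approximation Schemes for Euclidean Spanning Trees with Degree-Dependent Node Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spanning trees whose cost is their length plus, for each node, a weight that depends on the degree of that node. For points in the Euclidean plane and arbitrary nonnegative weight functions, we give a deterministic polynomial time approximation scheme (PTAS). It loses a factor $1+\epsilon$ in length and nothing in node weight. In Euclidean space of any fixed dimension, we give a PTAS for two classes of weights: nondecreasing weights that are constant on degrees one to three, and a fixed weight for each inner node. In particular, the Euclidean minimum spanning tree problem with degree bounds of at least three has a PTAS in every fixed dimension. Previously only a quasi-polynomial scheme was known for this problem, even in the plane.

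**Keywords:** Minimum spanning tree, degree bounds, weighted inner nodes, approximation scheme

## 1 Introduction

### 1.1 Problem Statement

Li, Wang, Fleischer, Ge and Zhu [1] introduced the *minimum spanning tree with weighted inner nodes* (MSTI) problem to model a network that pays for both cables and routers. For metric instances they gave a 3.106-approximation and a lower bound of 1.463. In their model a router has one price and any number of ports. We let the price depend on the number of ports in an arbitrary way.

We are given a set $V$ of $n\ge4$ nodes at rational points of $\mathbb R^d$, where $d\ge2$ is fixed. Several nodes may share a point. Each node $v$ has a table
$$w_v:\{1,\dots,n-1\}\to\mathbb Q_{\ge0}\cup\{\infty\}.$$
A spanning tree $T$ on $V$ has Euclidean *length* $\ell(T)$ and *weight* $w(T)=\sum_v w_v(\deg_T(v))$. The goal is to minimize $\ell(T)+w(T)$, or to minimize $\ell(T)$ under a budget on $w(T)$.

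MSTI is the case where $w_v(1)=0$ and $w_v$ is a finite constant from degree two on. Infinite entries express port limits, minimum degrees for inner nodes, or a prescribed degree sequence. A budget can force a given number of leaves.

The most studied case is the *degree-bounded minimum spanning tree*. In the plane it is NP-hard for the bounds three [2] and four [3]. Following [4], the best polynomial time ratios we know of are 1.402 for degree three [5] and 1.1381 for degree four [6] in the plane, and 1.559 for degree three in higher dimensions [7]. Arora and Chang [8] gave a quasi-polynomial time scheme and left the existence of a PTAS open.

The obstacle is that Arora's patching method [9] does not preserve degrees, so a dynamic program has to count the edges passing through each portal. The same obstacle prevents a direct use of Le's recent embedding [10], which gives a PTAS when a problem can be solved in time single-exponential in the treewidth.

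### 1.2 Our Results

Call a list of spanning trees an *$\epsilon$-cover* if, for every spanning tree $T^*$ of finite weight, it contains a tree $T$ with
$$w(T)\le w(T^*)\qquad\text{and}\qquad \ell(T)\le(1+\epsilon)\,\ell(T^*).$$
An $\epsilon$-cover gives a $(1+\epsilon)$-approximation for both objectives, without violating any degree restriction or budget. For fixed $\epsilon>0$ and $d$, we compute the following in deterministic polynomial time.

- In the plane, an $\epsilon$-cover for arbitrary weight functions (Theorem 1). They need not even be monotone.
- In $\mathbb R^d$, an $\epsilon$-cover for nondecreasing weight functions with $w_v(1)=w_v(3)$ (Theorem 2). This includes individual degree bounds $b_v\ge3$ and answers the question of Arora and Chang.
- In $\mathbb R^d$, a $(1+\epsilon)$-approximation for MSTI (Theorem 3).

We view a tree with given degrees as an integer flow in which every node is reachable from a root. Reachability can be patched cheaply, because an edge used once in each direction carries no net flow. What remains is the flow on short edges that cross the boundary of a large quadtree cell. In the plane we describe this flow accurately enough with $O(\epsilon^{-1}\log(n/\epsilon))$ bits per cell. In higher dimensions we remove it by changing some degrees.

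Several ingredients come from earlier work. The exchange step in Lemma 1 is the *adoption* of Fekete, Khuller, Klemmstein, Raghavachari and Young [11]. A split into a tree and a transportation problem is also used for many-visits tours [12]. The shifted quadtree is Arora's [9], and our patching estimate is close to that of [13]. Cohen-Addad [14] limited the number of portal load profiles to obtain a PTAS for uniform capacitated $k$-median in the plane, which is the closest precedent for Section 5. The separate treatment of badly cut pairs, and the use of a reference solution in Section 6.2, follow Cohen-Addad, Feldmann and Saulpic [15].

Section 2 relates flows to trees. Section 3 gives the algorithm, and Section 4 deals with reachability. Section 5 treats the plane and Section 6 higher dimensions. Section 7 lists what remains open.

## 2 From Flows to Trees

A *measure* is an integer-valued function on points with finite support. Its *mass* is the sum of its values, and $\delta_x$ is the unit measure at $x$. We use the same symbol for a node and its position.

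A *network* $D$ is a finite multiset of arcs between points. Loops are ignored. We write $|xy|$ for the distance between $x$ and $y$, $\ell(D)$ for the total length, and
$$\partial D=\sum_{(x,y)\in D}(\delta_x-\delta_y).$$
For a measure $\nu$ of mass zero, let $\|\nu\|$ be the minimum length of a network with $\partial D=\nu$. This is the cost of a minimum matching between the positive and negative units of $\nu$. It satisfies the triangle inequality, and $\|-\nu\|=\|\nu\|$.

Fix a root $\rho\in V$. A network is *spanning* if it has a directed path from $\rho$ to every node. For a vector $k$ of positive integers indexed by $V$, put
$$\sigma_k=2\delta_\rho+\sum_{v\in V}(k_v-2)\delta_v .$$
A spanning tree $T$ with degrees $k$, directed away from $\rho$, is a spanning network with $\partial T=\sigma_k$. The following converse holds in every metric.

**Lemma 1.** *Given a spanning network $D$ with $\partial D=\sigma_k$, we can find in polynomial time a spanning tree on $V$ with degrees exactly $k$ and length at most $\ell(D)$.*

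*Proof.* Choose an arborescence $A\subseteq D$ rooted at $\rho$ that contains all node positions. If nodes share a point, let one of them represent it ($\rho$, if present) and attach the others to it by edges of length zero. Set $k_x=2$ for each vertex $x$ of $A$ that is not a node. Since $\partial A=2\delta_\rho+\sum_x(\deg_A(x)-2)\delta_x$, we have
$$\partial(D\setminus A)=\sum_x\bigl(k_x-\deg_A(x)\bigr)\delta_x .$$

Say that $x$ has $\deg_A(x)-k_x$ units of surplus if this number is positive, and define deficit in the same way. First match surplus and deficit units located at the same point. Then match the remaining units by decomposing $D\setminus A$ into paths and cycles. The total distance between matched units is at most $\ell(D\setminus A)$.

Now forget the directions in $A$ and process the matched pairs one at a time. Let $x$ have the surplus and $y$ the deficit. The current degree of $x$ exceeds $k_x\ge1$, so $x$ has a neighbor $z$ that is not on the tree path from $x$ to $y$. Replace the edge $xz$ by $yz$. The result is a tree, one unit of degree has moved from $x$ to $y$, and the length has grown by at most $|xy|$.

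At the end every vertex $x$ has degree $k_x$. The vertices outside $V$ have degree two, and we shortcut them. □

## 3 The Algorithm

We assume that $q=1/\epsilon$ is a power of two and is large in terms of $d$. Constants in $O(\cdot)$ depend only on $d$. It suffices to prove ratios of the form $1+O(\epsilon)$.

### 3.1 The Grid

Unless all nodes coincide, scale the instance so that the longest side of its bounding box is $qn$. Every spanning tree then has length at least $qn$. Translate the nodes into $[0,qn]^d$ and round their coordinates down.

From now on we use the integer metric $|xy|=\lceil\|x-y\|_2\rceil$. On integer points it satisfies $|xy|\le\|x-y\|_1\le d\,|xy|$. Each edge length has changed by at most $\sqrt d+1$, so each tree length has changed by a factor $1\pm O(\epsilon)$.

Let $N$ be the smallest power of two above $2qn$. Translate all nodes by a *shift* in $\{0,\dots,N/2-1\}^d$, so that they lie in the grid $\{0,\dots,N-1\}^d$. The algorithm tries every shift, and the analysis takes one uniformly at random.

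The *cells* are the dyadic subcubes of the grid, with sides $1,2,4,\dots,N$. A unit cell is a single point. Every larger cell $C$ has $2^d$ children, and we write $C'\prec C$ if $C'$ is a child of $C$.

A *step* joins two grid points at distance one. A *wall* is an axis-orthogonal hyperplane halfway between two consecutive integer coordinates. We consider the walls that meet the bounding box of the nodes, and we shift them together with the nodes. The *level* of a wall is the largest side of a cell that it bounds.

**Fact 1.** *The level of a wall depends only on the coordinate of the shift orthogonal to it. For a power of two $s$, the level is at least $s$ with probability at most $1/s$. Hence two points $x,y$ of the bounding box lie in different cells of side $s$ with probability at most $\|x-y\|_1/s$.* □

### 3.2 Plans

Let $S$ be a network on grid points. A point of a cell $C$ is a *gate* of $C$ if some arc of $S$, in either direction, joins it to a point outside $C$. We call $S$ *light* if every cell has at most
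$$r=q^{2d}+2dq^{d-1}+2d+2$$
gates. The number of arcs at a gate is not restricted.

Suppose that each cell $C$ is given a family $\mathcal M_C$ of measures. A *plan* consists of degrees $k\in\{1,\dots,n-1\}^V$, a light spanning network $S$, and measures $\mu_C\in\mathcal M_C$ such that:

1. $\mu_{\{x\}}=(\sigma_k-\partial S)(x)\,\delta_x$ for every unit cell $\{x\}$;
2. $\mu_C$ and $\sum_{C'\prec C}\mu_{C'}$ have equal mass for every larger cell $C$;
3. $\mu_C=0$ when $C$ is the whole grid.

The weight of the plan is $\sum_v w_v(k_v)$. Its length is
$$\ell(S)+\sum_{C\text{ not a unit cell}}\Bigl\|\sum_{C'\prec C}\mu_{C'}-\mu_C\Bigr\|. \tag{1}$$

The measures account for the flow that $S$ does not carry. For a network $P$ and a cell $C$, let $P_C$ consist of the arcs of $P$ with exactly one end in $C$. The *trace* $\nu_C(P)$ is the restriction of $\partial P_C$ to $C$.

**Fact 2.** *If $\partial S+\partial P=\sigma_k$, then the measures $\mu_C=\nu_C(P)$ satisfy conditions 1–3, and the sum over cells in (1) is at most $\ell(P)$.*

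Indeed, $\sum_{C'\prec C}\nu_{C'}(P)-\nu_C(P)=\partial E$, where $E$ consists of the arcs of $P$ joining different children of $C$. Each arc occurs in exactly one such $E$. □

### 3.3 The Dynamic Program

Put $K=N^4$. Every plan constructed in this paper has length $O(nN^2)\le K$ for every shift.

```
Trees(V, w)
  move the nodes to the grid
  for each shift
      list the family M_C of every cell C
      fill the table of Lemma 2, from the unit cells upward
      for each accepting state with a finite entry
          recover the degrees k, the network S and the measures
          add to S a shortest network for each norm term in (1)
          convert the result into a tree by Lemma 1 and store it
  return the stored trees
```

**Lemma 2.** *Fix a shift. Suppose the families $\mathcal M_C$ can be listed in polynomial time, and their measures are supported on the grid and have values in $[-K,K]$. Then we can compute in polynomial time a list of trees with the following property. For every plan of finite weight and length at most $K$, some listed tree has no larger weight and no larger length.*

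*Proof.* The *state* of a plan at a cell $C$ records:

- the set $G$ of gates of $C$, together with $\rho$ if $\rho\in C$;
- the integer $g(x)=\nu_C(S)(x)\in[-K,K]$ for each $x\in G$;
- the reachability relation $R$ on $G$, using only arcs of $S$ with both ends in $C$;
- the set $\mathcal F=\{G_v: v\text{ a node in }C\}$, where $G_v$ consists of the points of $G$ that reach $v$ using such arcs;
- the measure $\mu_C$;
- the part $\lambda\in\{0,\dots,K\}$ of (1) contributed by arcs and cells contained in $C$.

Since $|G|\le r+1$ is constant, there are polynomially many states. For each state, the table stores the smallest total weight of the nodes in $C$ that can be obtained by the following rules.

*Unit cells.* For $C=\{x\}$ we choose $G\subseteq\{x\}$, with $G=\{x\}$ if $x=\rho$. We take $g(x)=0$ if $G$ is empty. The relation $R$ is the identity and $\lambda=0$. The set $\mathcal F$ is $\{G\}$ if a node lies at $x$, and is empty otherwise. We require $\mu_C=(\sigma_k(x)-g(x))\delta_x$. This fixes the sum of the degrees of the nodes at $x$, and a knapsack table finds the cheapest degrees with that sum.

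*Larger cells.* Choose a state for each child. Let $G'$ be the union of their point sets, and let $g'$ combine their functions. Choose also:

- a multiset $E$ of arcs between points of $G'$ in different children, with multiplicities at most $K$;
- a set $G\subseteq G'$ of at most $r+1$ points, containing $\rho$ if $\rho\in C$;
- a measure $\mu_C\in\mathcal M_C$ satisfying condition 2.

There are polynomially many choices. We require $g'-\partial E$ to vanish on $G'\setminus G$, and we let $g$ be its restriction to $G$.

A path inside $C$ that starts in $G$ splits into arcs of $E$ and paths inside single children that start in $G'$. So $R$ and $\mathcal F$ are determined by $E$ and the states of the children. The new $\lambda$ is the sum of the children's values, $\ell(E)$, and the norm term of $C$.

*Acceptance.* A state of the whole grid is accepting if $G=\{\rho\}$, $g=0$, $\mu_C=0$ and $\emptyset\notin\mathcal F$. The states of a plan obey all these rules. Hence a plan of length $\lambda\le K$ gives an accepting state with this $\lambda$, whose entry is at most the weight of the plan.

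Conversely, trace back any accepting state with a finite entry, and let $S$ be the union of the multisets $E$ used. The network $S$ is spanning because $\emptyset\notin\mathcal F$. The rule for $g$ gives $g(x)=\partial S(x)$ at each unit cell, so conditions 1–3 hold. Therefore the measures inside the norms in (1) add up to $\sigma_k-\partial S$. Adding a shortest network for each of them to $S$ gives a spanning network $D$ of length $\lambda$ with $\partial D=\sigma_k$. We apply Lemma 1 to $D$. □

## 4 A Light Network

Let $e=(u,v)$ be an arc between two nodes. Let $t\ge1$ be the smallest power of two with $t\ge\epsilon|e|$, so that $t-1\le2\epsilon|e|$. We call $e$ *bad* if $q^2t<N$ and $u,v$ lie in different cells of side $q^2t$. Otherwise $e$ is *good*. By Fact 1,
$$\Pr[e\text{ is bad}]\le \frac{d\,|e|}{q^2t}\le d\epsilon. \tag{2}$$

Let $h_s(x)$ be the lowest corner of the cell of side $s$ containing $x$. The *route* of a good arc is the directed walk
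$$u=h_1(u),\ h_2(u),\ h_4(u),\dots,h_t(u),\ h_t(v),\dots,h_2(v),\ h_1(v)=v .$$

**Lemma 3.** *The route of a good arc $e$ has length at most $(1+8d\epsilon)|e|$. The routes of all good arcs together, used in either direction, create at most $q^{2d}$ gates in each cell.*

*Proof.* The parts before and after the middle arc each have length at most $d(t-1)$. The middle arc therefore has length at most $|e|+2d(t-1)$. This gives the first claim.

Consider a cell $C$ of side $s$ and an arc of a route with exactly one end in $C$. If the arc joins $h_j(x)$ and $h_{2j}(x)$, then its ends lie in one cell of side $2j$, so $s\le j$. Their coordinates are multiples of $j$, so the end in $C$ is the lowest corner of $C$. If it is the middle arc, then $s<q^2t$ because $e$ is good, and the coordinates of both ends are multiples of $t$.

In both cases the coordinates of the gate are multiples of $\max(1,s/q^2)$. The cell has at most $q^{2d}$ such points. □

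For the rest of the paper, fix a spanning tree $T^*$ of finite weight, directed away from $\rho$. Let $k$ be its degree vector and $L=\ell(T^*)$. Fix one arc $e_0=(\rho,v_0)$ of $T^*$, and let $B$ be the set of bad arcs of $T^*$ other than $e_0$. By (2), $\mathbb E\,\ell(B)\le d\epsilon L$.

Before the shift is chosen, fix for each arc $(u,v)$ of $T^*$ a path of $\|u-v\|_1$ steps from $u$ to $v$. These *step paths* have at most $dL$ steps in total.

**Lemma 4.** *For every shift there is a spanning network $S$ with $\partial S=\sigma_k-\partial B$, such that $\mathbb E\,\ell(S)\le(1+O(\epsilon))L$. The network is light, and it stays light when routes of good arcs are added in either direction.*

*Proof.* We first build an undirected graph $Z$ that connects the two ends of each arc of $B$.

Let $X$ be the set of all steps on the step paths of $T^*$, and let $X_H$ be those that cross the wall $H$. Put $b_H=\max(1,\mathrm{level}(H)/q)$. Divide $X_H$ into *bundles*, where two steps are in the same bundle if they join the same two cells of side $b_H$.

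For each bundle and each side of $H$, let $Y$ be the set of ends of its steps on that side. We connect $Y$ by a tree. The *leader* of a cell meeting $Y$ is the lexicographically first point of $Y$ in that cell. For every cell of side between $2$ and $b_H$ that meets $Y$, join its leader to the leaders of its other children that meet $Y$.

The graph $Z$ consists of all these trees, and of one step from each bundle that is used by the step path of an arc of $B$. The two ends of any step in such a bundle are connected in $Z$. Hence so are the two ends of each arc of $B$.

*Length of $Z$.* The selected steps have total length at most $d\,\ell(B)$. For the trees, fix a wall $H$ and the $d-1$ coordinates of the shift parallel to it. Project $X_H$ onto these coordinates, and let $n_j$ be the number of dyadic cubes of side $j$ that meet the projection. These numbers do not depend on the level of $H$.

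On each side of $H$, cells of side $2j$ create $n_j-n_{2j}$ edges if $2j\le b_H$, and none otherwise. Each such edge has length at most $2dj$. By Fact 1, the event $2j\le b_H$ has probability at most $1/(2qj)$. So the expected length on the two sides together is at most
$$2\sum_{j=1,2,4,\dots}(n_j-n_{2j})\,\frac{2dj}{2qj}\le 2d\epsilon\,|X_H| .$$
Summing over the walls and adding the selected steps gives $\mathbb E\,\ell(Z)\le3d^2\epsilon L$.

*Gates of $Z$.* Let $C$ have side $s$. A step with exactly one end in $C$ crosses one of the at most $2d$ walls bounding $C$. Such a wall has $b_H\ge s/q$, so at most $q^{d-1}$ of its bundles touch $C$. Thus the selected steps create at most $2dq^{d-1}$ gates.

Now suppose that an edge of the tree on some set $Y$ has exactly one end in $C$. Then $C$ is strictly contained in the cell of side $b_H$ that holds $Y$, and the end in $C$ is the leader of $C$. Since $C$ contains a point of $Y$, the wall $H$ bounds $C$. Moreover, $C$ and $H$ determine $Y$. So the trees create at most $2d$ gates.

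*The network.* Let $S$ consist of $e_0$, the routes of all other good arcs of $T^*$, and both directions of every edge of $Z$. For each arc $(u,v)$ of $T^*$ there is a directed path from $u$ to $v$ in $S$, so $S$ is spanning. The edges of $Z$ contribute nothing to $\partial S$, so $\partial S=\partial T^*-\partial B$. The arc $e_0$ adds at most two gates. The remaining claims follow from Lemma 3. □

## 5 Arbitrary Weights in the Plane

It remains to carry the flow of $B$. In the plane the boundary of a cell is one-dimensional, so a trace can be approximated by its quantiles. Put $m=q\log_2N$.

**Lemma 5.** *Let $d=2$, and let $C$ be a cell of side $s$. We can list in polynomial time a family of at most $(K+1)4^m$ measures with the following property. For every nonnegative measure $\nu$ of mass $p\le K$ on the boundary points of $C$, the family contains a nonnegative measure $\tilde\nu$ on $C$ of mass $p$ with $\|\nu-\tilde\nu\|\le 8ps/m$.*

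*Proof.* List the $a\le4s$ boundary points in order around $C$, so that consecutive points have distance one. Starting with the first, call every $\lceil a/m\rceil$-th point a *portal*. There are at most $m$ portals. Each boundary point is within distance $a/m$ of the last portal at or before it.

The case $p=0$ is trivial. Otherwise list the $p$ units of $\nu$ in the same order. Cut the list into blocks of $\lceil p/m\rceil$ units, where the last block may be smaller. There are at most $m$ blocks.

First move the units of each block to the position of its first unit. At most $p/m$ units of a block move, and the stretches of boundary spanned by the blocks have total length at most $a$. So this costs at most $pa/m$. Then move each block to the last portal at or before it, which costs at most $pa/m$ again. Let $\tilde\nu$ be the result.

The measure $\tilde\nu$ is determined by $p$ and a nondecreasing sequence of at most $m$ portals. There are at most $\binom{2m}{m}\le4^m=N^{2q}$ such sequences. □

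**Theorem 1.** *For points in the Euclidean plane, arbitrary weight functions with values in $\mathbb Q_{\ge0}\cup\{\infty\}$, and every fixed $\epsilon>0$, an $\epsilon$-cover can be computed in deterministic polynomial time.*

*Proof.* Let $\mathcal M_C$ consist of all differences of two measures from the family of Lemma 5. It has polynomial size.

Take $S$ from Lemma 4, and let $P$ be the network formed by the step paths of the arcs of $B$. Then $\partial S+\partial P=\sigma_k$ and $\ell(P)\le2\ell(B)$.

The trace $\nu_C(P)$ is the difference of two nonnegative measures on the boundary points of $C$, whose masses add up to $|P_C|$. Round both by Lemma 5, and let $\mu_C$ be the difference of the results. Rounding preserves mass, and it changes nothing for a unit cell or for the whole grid. By Fact 2, we obtain a plan with degrees $k$, and thus with weight $w(T^*)$.

Each $\mu_C$ appears in at most two norm terms of (1). If $s_C$ denotes the side of $C$, then Fact 2 and the triangle inequality bound the length of the plan by
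$$\ell(S)+\ell(P)+\frac{16}{m}\sum_C s_C\,|P_C| .$$

To bound the last sum, we count the steps of all step paths of $T^*$. There are at most $2L$ of them, and they were fixed before the shift. For each side $s<N$, a step joins two different cells of side $s$ with probability at most $1/s$. In that case it contributes $2s$ to the sum. Hence
$$\mathbb E\sum_C s_C\,|P_C|\le 4L\log_2N ,$$
and the expected cost of rounding is at most $64\epsilon L$.

The expected length of the plan is therefore at most $(1+O(\epsilon))L$. Some shift does at least as well, and for this shift Lemma 2 lists the required tree. The list does not depend on $T^*$, so it is an $O(\epsilon)$-cover. □

## 6 Higher Dimensions

For $d\ge3$, the same rounding would leave too many measures. We instead give the head of each bad arc a port at another node.

### 6.1 Degree Bounds

**Theorem 2.** *Let $d$ and $\epsilon>0$ be fixed. For points in $\mathbb R^d$ and nondecreasing weight functions with $w_v(1)=w_v(3)$ for all $v$, an $\epsilon$-cover can be computed in deterministic polynomial time. In particular, the Euclidean minimum spanning tree problem with degree bounds $b_v\ge3$ has a PTAS.*

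*Proof.* We run the algorithm with $\mathcal M_C=\{0\}$.

Before the shift is chosen, order the children of each node of $T^*$, and define a downward path $Q(v)$ for each $v\ne\rho$. If $v$ has at most one child, then $Q(v)$ consists of $v$ alone. Otherwise it goes to the second child of $v$, and then follows first children until it meets a node with at most one child. These paths are arc-disjoint, since from any arc of $Q(v)$ we recover $v$ by climbing to the nearest arc that enters a second child.

For $e=(u,v)\in B$, let $Q_e$ be the longest initial part of $Q(v)$ that contains no arc of $B$, and let $z_e$ be its last node. Either $z_e$ has degree at most two in $T^*$, or it is the tail of an arc of $B$. The nodes $z_e$ are distinct, because they lie in different components of $T^*-B$.

Obtain $k'$ from $k$ by moving one unit of degree from $u$ to $z_e$ for each $e=(u,v)\in B$. Every node other than the root keeps the unit for its parent arc, and the root keeps the unit for $e_0$. So $k'_x\ge1$ for all $x$. The degrees still sum to $2n-2$, so also $k'_x\le n-1$.

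A node gains at most one unit. If it gains one, then either it had degree at most two or it also loses a unit. Thus $k'_x\le\max(k_x,3)$, which gives $w_x(k'_x)\le w_x(k_x)$.

Let $S'$ be the network $S$ of Lemma 4 together with the reversed routes of all arcs on the paths $Q_e$. It is light and spanning, and
$$\partial S'=\sigma_k-\sum_{(u,v)\in B}(\delta_u-\delta_v)+\sum_{e=(u,v)\in B}(\delta_{z_e}-\delta_v)=\sigma_{k'} .$$
Hence $k'$, $S'$ and the zero measures form a plan of weight at most $w(T^*)$. By (2) and the disjointness of the paths,
$$\mathbb E\sum_{e\in B}\ell(Q_e)\le d\epsilon\sum_{v\ne\rho}\ell(Q(v))\le d\epsilon L .$$
Lemmas 3 and 4 now give $\mathbb E\,\ell(S')\le(1+O(\epsilon))L$, and we apply Lemma 2 to the best shift.

For degree bounds, set $w_v(j)=0$ for $j\le b_v$ and $w_v(j)=\infty$ otherwise. □

### 6.2 Weighted Inner Nodes

In MSTI a second port is not free, but an inner node has any number of ports at no further cost. We locate such ports with the help of the 3.52-approximation for metric MSTI in [1, Theorem 3(b)]. Its proof also covers zero distances and weights.

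**Theorem 3.** *For every fixed $d$, MSTI on points in Euclidean space $\mathbb R^d$ has a deterministic PTAS.*

*Proof.* Let $T^*$ minimize $\ell+w$ in the rounded instance, and compute a 3.52-approximate tree $T^0$. We try every choice of the node $v_0$. We define three kinds of arcs, none of which depends on the shift.

- For $v\notin\{\rho,v_0\}$, let $e_v=(u_v,v)$ be the arc of $T^*$ entering $v$. Its tail is an inner node of $T^*$.
- For the same nodes $v$, let $a_v=(f(v),v)$. Here $f(v)=v$ if $v$ is an inner node of $T^0$, and otherwise $f(v)$ is the neighbor of $v$ in $T^0$. Then $\sum_v|a_v|\le\ell(T^0)$.
- For each inner node $f$ of $T^0$, let $c_f$ be the arc to $f$ from a nearest inner node of $T^*$. Then $|c_{f(v)}|\le|e_v|+|a_v|$.

Let $P$ be the network of the bad arcs $a_v$. The algorithm knows $P$, and it uses $\mathcal M_C=\{\nu_C(P)\}$.

Let $U$ be the set of nodes $v\notin\{\rho,v_0\}$ for which $e_v$ or $a_v$ is bad. Form $S'$ from the network $S$ of Lemma 4 by adding, for each $v\in U$:

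- the reversed route of $e_v$, if $e_v$ is good;
- the route of $a_v$, if $a_v$ is good;
- the route of $c_{f(v)}$, if $c_{f(v)}$ is good.

Let $z_v$ be the tail of $c_{f(v)}$ if this arc is good, and let $z_v=f(v)$ otherwise. Obtain $k'$ from $k$ by moving one unit of degree from $u_v$ to $z_v$ for each $v\in U$. As in the previous proof, $1\le k'_x\le n-1$.

For each $v\in U$, we have replaced the unit of flow from $u_v$ to $v$ by a unit from $z_v$ to $v$. Therefore
$$\partial S'+\partial P=\sigma_k+\sum_{v\in U}(\delta_{z_v}-\delta_{u_v})=\sigma_{k'} .$$
The network $S'$ is light and spanning, so Fact 2 gives a plan of length at most $\ell(S')+\ell(P)$.

By (2), a node $v$ belongs to $U$ with probability at most $2d\epsilon$. If it does, it adds length $O(|e_v|+|a_v|)$. So the expected length of the plan is at most $L+O(\epsilon)(L+\ell(T^0))$.

A node with $k'_x\ge2$ is either an inner node of $T^*$, or an inner node $f$ of $T^0$ for which $c_f$ is bad. So the expected weight is at most $w(T^*)+d\epsilon\,w(T^0)$.

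Since $\ell(T^0)+w(T^0)\le3.52\,(L+w(T^*))$, some shift has a plan whose length plus weight is at most $(1+O(\epsilon))(L+w(T^*))$. We return the cheapest tree listed by Lemma 2. □

## 7 Conclusion

In the Euclidean plane, every pricing of node degrees admits a PTAS, even under a hard budget on the node weights. In every fixed dimension, we obtained a PTAS for degree bounds of at least three and for MSTI. The exponents of the running times depend on $\epsilon$ and $d$, and we have not tried to reduce them.

We do not know whether arbitrary weight functions admit a PTAS in $\mathbb R^3$ or in the metrics of planar graphs. For $\mathbb R^3$, the only missing ingredient is a replacement for Lemma 5.
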